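\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Estimation of Racial Disparity in Credit Approval\\ without Calibrated Race Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lenders that do not record race commonly estimate approval rates by race from Bayesian Improved Surname Geocoding (BISG). Fisher, Lesnik and Sch\"afer proved that regression on BISG probabilities identifies these rates if the probabilities are exactly calibrated to the applicant pool~\cite{fls}. We remove the calibration requirement. Under their conditional independence assumptions, it suffices that racial composition varies with full rank across areas and that some known surname classifier is right more than half of the time for each race. No race prior, geographic table or error rate need be known. In contrast to classical latent class results, approval rates may be tied, and the threshold of one half is sharp for four or more races. A tuning-free estimator has expected error of order at most $1/(\gamma\sqrt\Lambda)+\sqrt J/(\gamma^2\Lambda)$ in every finite sample. Here $\gamma$ is the classifier's margin, $J$ is the number of areas, and $\Lambda$ is the sample size times a measure of geographic variation. For three or more races we prove a lower bound that matches in all three quantities. We also give finite-sample confidence sets, asymptotic normality for untied rates, and an extension to direct geographic effects on approval.
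\end{abstract}

\section*{Introduction}

United States law forbids racial discrimination in lending, yet outside the mortgage market most creditors may not ask applicants for their race. Compliance analysis therefore relies on proxies. The usual one is BISG, which turns a surname and an address into race probabilities by way of census tables~\cite{elliott}. Chen et al.\ showed that thresholding these probabilities, or using them as weights, gives biased disparities~\cite{chen}. Kallus, Mao and Zhou showed that disparities are in general only partially identified from proxies~\cite{kallus}.

McCartan et al.\ obtained point identification by treating surname as an instrument for race, assuming accurate census tables~\cite{mccartan}. Fisher, Lesnik and Sch\"afer developed a frequentist version~\cite{fls}. Their main theorem assumes exact calibration (ACC), independence of approval and proxies given race (CI-YZ), and a rank condition (ID). It concludes that the approval rates are identified and that, under regularity conditions, least squares and maximum likelihood are consistent and asymptotically normal. They also point out that (ACC) fails in their own application, because applicants differ from the census population. Their income-stratified prior reduces the resulting error without removing it.

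Later work continues to need calibration or a substitute for it. Kurbucz adds covariates and derives the efficiency bound under conditional calibration, with a bias bound proportional to any calibration error~\cite{kurbucz1,kurbucz2}. Chasalow, Dasanaike and Imai replace the surname table by accurate race shares for each area or, failing those, by conditions on group-specific name lists~\cite{lbisg}. Other remedies use a sample with observed race~\cite{kwegyir} or three conditionally independent classifiers~\cite{zhu}.

The closest earlier results come from latent class analysis. When three variables are independent given a hidden class, the class means solve an eigenvalue problem~\cite{anderson} and the model is identified up to relabeling~\cite{kruskal}. Mahajan and Lewbel treated a misclassified binary regressor with unknown error rates~\cite{mahajan,lewbel}, and DiTraglia and Garc\'ia-Jimeno studied inference in the binary case when the effect is small~\cite{ditraglia}. Hu treated any number of classes, and assigned eigenvalues to classes by assuming, for example, that each class's most likely label is its own~\cite{hu}. With a binary outcome, these multi-class theorems require the class means to be \emph{distinct}, and the associated estimation theory requires them to be separated~\cite{ahk,bjr}. That is an awkward premise for fair lending, where equal rates are the hypothesis under examination. In the Los Angeles data of~\cite{fls}, two of the four other groups have approval rates within one percent of the White rate. The Bauer--Fike theorem controls eigenvalues without separation~\cite{bauer}, but does not say which eigenvalue belongs to which race.

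We prove identification and root-$n$ estimation with neither calibration nor separation. Diagonal dominance of the misclassification matrix is a familiar way to ensure that it is invertible. Our observation is that it also confines the relevant eigenvector for each race to a known face of a cube, and that no eigenvector for any other eigenvalue meets that face. This identifies each rate even when the misclassification matrix is not identified (Claim~1). Hu's labeling condition does not suffice for this (Claim~5).

Our main quantitative result is the minimax rate (Claims~2 and~3). The estimator uses the surnames of the other applicants in an area as instruments, an idea taken from jackknife instrumental variables~\cite{jive,chao}. The factor $\sqrt J$ in the rate parallels the theory of many weak instruments in linear models~\cite{mikusheva}. To our knowledge, neither identification under arbitrary ties nor this rate has been established before. Claim~4 gives asymptotic normality, and Claim~6 lets geography affect approval directly.

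\section*{Notation}

There are $K\ge2$ races and countably many areas. Surnames may take any number of values.
\begin{align*}
&Y_i\in\{0,1\},\ R_i\in\{1,\dots,K\} &&\text{Approval and unobserved race of applicant } i\\
&S_i,\ G_i &&\text{Observed surname and area}\\
&\beta_r=\Prob(Y=1\mid R=r),\ D=\diag(\beta) &&\text{Approval rates}\\
&F(s)\in\Real^K,\ \|F(s)\|_1\le1,\ F_i=F(S_i) &&\text{Surname score, fixed in advance}\\
&C_r=\E[F(S)\mid R=r],\ C=(C_1,\dots,C_K) &&\text{Mean scores by race (unknown)}\\
&p_g=(\Prob(R=r\mid G=g))_{r\le K} &&\text{Race shares in area } g \text{ (unknown)}\\
&m_g &&\text{Number of sampled applicants in area } g\\
&J=\#\{g:m_g\ge2\} &&\text{Number of usable areas, assumed positive}\\
&\Sigma=\textstyle\sum_{g:\,m_g\ge2}m_gp_gp_g^\top,\ \Lambda=\lambda_{\min}(\Sigma) &&\text{Geographic variation (unknown)}\\
&\Theta_r=\{\theta\in[-1,1]^K:\theta_r=1\} &&\text{Face of the cube assigned to race } r
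\end{align*}
Sums over areas and applicants omit areas with $m_g<2$ unless stated otherwise. An unmarked norm is Euclidean for vectors and Frobenius for matrices and tensors.

\section*{Calibrated and Calibration-Free Estimators}

\paragraph{E1. Surrogate regression.} The estimators of~\cite{fls} fit $\Prob(Y_i=1\mid S_i,G_i)=\phi_i^\top\beta$, or its surname-only analogue, where $\phi_i$ is the computed vector of race probabilities. Their guarantees require $\phi_i$ to be the true conditional distribution of race among applicants.

\paragraph{E2. Calibration-free estimator.} Let $\bar F_g$ be the average score in area $g$, and let $z_i$ be the average score of the \emph{other} applicants in the area of $i$. Put
\[
M(t)=\sum_i (Y_i-t)\,z_iF_i^\top,\qquad
W=\sum_g m_g\bar F_g\bar F_g^\top+JI,\qquad
Q(\theta,t)=\|W^{-1/2}M(t)\theta\|.
\]
For each race $r$, let $(\hat\theta,\hat\beta_r)$ be a measurable minimizer of $Q$ over $\Theta_r\times[0,1]$. For fixed $t$, minimizing $Q^2$ is a convex quadratic program in $K-1$ variables, so only a one-dimensional search remains.

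\section*{Surname Scores}

The score need not be a correct probability. We ask only that, for some $\gamma>0$,
\begin{equation}\label{eq:dom}
C_{rr}-\sum_{j\ne r}|C_{jr}|\ \ge\ \gamma\qquad\text{for every race } r .
\end{equation}
We call $\gamma$ the margin. The analyst does not need to know it. There are two natural choices of score.

\paragraph{A classifier.} Let $F(s)$ be the indicator vector of a predicted race. Then \eqref{eq:dom} says that each race is classified correctly with probability at least $(1+\gamma)/2$.

\paragraph{An approximate surname table.} Let $A$ be the true table $(\Prob(S=s\mid R=r))_{s,r}$ over finitely many surnames. Let $A^0$ be a census table of full column rank, with left inverse $H$. Put $\bar h=\max_s\|He_s\|_1$ and $F(s)=He_s/\bar h$. Then $C_r=e_r/\bar h+H(A_r-A^0_r)/\bar h$, so \eqref{eq:dom} holds with
\[
\gamma=1/\bar h-\max_r\|A_r-A_r^0\|_1
\]
whenever this is positive. This covers every correct table of full rank, together with a fixed neighborhood of it.

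\section*{Data-Generating Process}

An applicant in area $g$ has race drawn from $p_g$. In the BISG model of~\cite{fls}, surname and approval are then drawn independently from distributions that depend on race alone. We use only two consequences of that model:
\begin{equation}\label{eq:ci}
\E[F(S)\mid R,G]=C_R,\qquad \E[YF(S)\mid R,G]=\beta_RC_R .
\end{equation}
Thus only the score, and not the whole surname, must be unrelated to area given race. A similar relaxation appears in~\cite{lbisg}. The shares $p_g$ need bear no relation to the census, so selection into the applicant pool may depend arbitrarily on race and area.

\section*{Assumptions}

\begin{enumerate}[leftmargin=4.2em]
\item[(DOM)] Dominance. Inequality \eqref{eq:dom} holds with $\gamma>0$.
\item[(CI)] Conditional mean independence. The equations \eqref{eq:ci} hold.
\item[(ID-G)] Geographic variation. The matrix $\Sigma_G=\E[p_Gp_G^\top]$ is nonsingular.
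\item[(REG)] Sampling. Given $G_1,\dots,G_n$, the triples $(R_i,S_i,Y_i)$ are independent, each with the population distribution for its area. This holds under i.i.d.\ sampling.
\end{enumerate}

Compared with the BISG assumptions of~\cite{fls}, we drop the accuracy of the prior, of the geographic table and of the surname table. In exchange, surname and geography must each have full rank, whereas (ID) asks this only of the two together. The violation scenarios below show what goes wrong without (DOM) or (ID-G).

\section*{Proof of Identification without Calibration}

\paragraph{Claim 1.} Under (DOM), (CI) and (ID-G), $\beta_r$ is the only real number $t$ for which some $\theta\in\Theta_r$ satisfies
\begin{equation}\label{eq:moment}
\E\bigl[\theta^\top F(S)\,(Y-t)\mid G\bigr]=0\quad\text{almost surely.}
\end{equation}
Hence $\beta$ is point-identified, whatever ties there are among its entries.

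\paragraph{Proof.}
\emph{Step 1 (dominance).} If $|\theta_j|=\|\theta\|_\infty$, then \eqref{eq:dom} gives $|\theta^\top C_j|\ge\gamma\|\theta\|_\infty$. In particular $C$ is invertible, and
\begin{equation}\label{eq:varah}
\|C^\top\theta\|_\infty\ge\gamma\|\theta\|_\infty\quad(\theta\in\Real^K),
\qquad\qquad
\theta^\top C_r\ge\gamma\quad(\theta\in\Theta_r).
\end{equation}
The first inequality is Varah's bound~\cite{varah}.

\medskip\noindent
\emph{Step 2 (existence).} By (CI), the left side of \eqref{eq:moment} equals $p_G^\top v$, where
\begin{equation}\label{eq:v}
v=v(\theta,t)=(D-tI)C^\top\theta .
\end{equation}
The vector $C^{-\top}e_r$ is orthogonal to $C_j$ for all $j\ne r$. By Step~1, its largest absolute entry occurs at $r$ and nowhere else. Dividing by that entry gives $\theta^*\in\Theta_r$ with $|\theta^*_j|<1$ for $j\ne r$ and $C^\top\theta^*=c^*e_r$, where $c^*\ge\gamma$. Therefore $v(\theta^*,\beta_r)=0$.

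\medskip\noindent
\emph{Step 3 (uniqueness).} For every $\theta\in\Theta_r$, \eqref{eq:varah} gives
\begin{equation}\label{eq:key}
|v_r(\theta,t)|=|\beta_r-t|\;\theta^\top C_r\ \ge\ \gamma\,|\beta_r-t| .
\end{equation}
If \eqref{eq:moment} holds, then $v^\top\Sigma_Gv=0$. By (ID-G) we have $v=0$, and so $t=\beta_r$. \hfill$\square$

\section*{Properties of the Calibration-Free Estimator}

Claims 2 and 3 are conditional on the area labels. They are stated in terms of
\[
\rho(\gamma,\Lambda,J)=\frac1{\gamma\sqrt\Lambda}+\frac{\sqrt J}{\gamma^2\Lambda},
\]
which we abbreviate to $\rho$ and take to be infinite if $\Lambda=0$.

\subsection*{Finite-Sample Error and Coverage}

\paragraph{Claim 2.} Assume (DOM), (CI) and (REG). For all area sizes and all $\beta\in[0,1]^K$,
\[
\E\max_r|\hat\beta_r-\beta_r|\ \le\ 30K^{3/2}\rho .
\]
For $\alpha\in(0,1)$, let
\[
I_r=\Bigl\{t\in[0,1]:\ \min_{\theta\in\Theta_r}Q(\theta,t)\le 2(K+2)/\alpha\Bigr\}.
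\]
Then $\Prob(\beta_r\in I_r\text{ for all } r)\ge1-\alpha$, even if $\Lambda=0$. With $\sup\emptyset=0$,
\[
\E\max_r\sup_{t\in I_r}|t-\beta_r|\ \le\ 30K^{3/2}\rho/\alpha .
\]

The proof is in Appendix~\ref{app:upper}. The bounds involve neither the number of surnames nor the gaps between approval rates. Since $J\le n/2$, the error is $O(n^{-1/2})$ whenever $\gamma$ and $\Lambda/n$ stay away from zero. This holds even with only two applicants per area, where no individual $p_g$ can be estimated consistently.

\medskip\noindent
\emph{Note on adverse-impact ratios:} Coverage is simultaneous, so the ratios of points of $I_r$ to nonzero points of $I_s$ form a confidence set for $\beta_r/\beta_s$ when $\beta_s>0$. The constants come from moment bounds and are conservative.

\subsection*{Minimax Optimality}

\paragraph{Claim 3.} Let $F$ be a classifier that uses all $K$ labels. Consider $J\ge2K$ areas with $m\ge2$ applicants each, so that $n=mJ$. Suppose that
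\[
K\ge3,\qquad 0<\gamma\le9/10,\qquad 0<\Lambda_0\le n/(256K)^2 .
\]
Let $\mathcal P$ be the set of populations in which $S$, $G$ and $Y$ are independent given $R$, (DOM) holds with margin $\gamma$, and $\Lambda\ge\Lambda_0$. Write $\rho_0=\rho(\gamma,\Lambda_0,J)$. There is a constant $c_K>0$, depending only on $K$, such that
\[
c_K\min\{1,\rho_0\}\ \le\ \inf_{\tilde\beta_1}\ \sup_{\mathcal P}\ \E|\tilde\beta_1-\beta_1|\ \le\ 30K^{3/2}\min\{1,\rho_0\},
\]
where the infimum is over all estimators. The same lower bound holds for estimating the disparity $\beta_1-\beta_2$. It also holds for the worst-case expected diameter of any confidence set for either target with coverage at least $3/4$ on $\mathcal P$. For $K=2$, these conclusions hold when $1/7\le\gamma\le9/10$.

\medskip
The proof is in Appendix~\ref{app:lower}. In this setting, uniformly consistent estimation is possible exactly when $\gamma^2\Lambda_0/\sqrt J\to\infty$. The number of areas affects the rate only once it exceeds $\gamma^2\Lambda_0$. For small $\gamma$, the hard case is a race whose surnames and approval rate resemble those of one of two other races, when the data do not reveal which.

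\subsection*{Asymptotic Normality}

\paragraph{Claim 4.} Let the data be i.i.d.\ from a fixed population satisfying (DOM), (CI) and (ID-G). Suppose that $0<\beta_r<1$ and that $\beta_j\ne\beta_r$ for $j\ne r$. The other rates may be tied with each other. Then
\[
\sqrt n(\hat\beta_r-\beta_r)\xrightarrow{d}N(0,\E\psi_r^2),
\qquad
\psi_r=\bigl(C^{-1}F(S)\bigr)_r\,\bigl(\Sigma_G^{-1}p_G\bigr)_r\,(Y-\beta_r).
\]

The proof, in Appendix~\ref{app:normal}, is a standard method-of-moments expansion. If $\beta_r$ is tied with another rate, we do not claim normality, and Claim~2 supplies the inference.

\section*{Violation Scenarios}

We now examine (DOM), (ID-G) and (CI) in turn. The results are analytic, and no simulations are used.

\subsection*{The \emph{(DOM) violation} scenario}

When rates are distinct, it is enough that each race's own label be its most likely one~\cite{hu}. With ties this fails, however close the accuracy is to one half.

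\paragraph{Claim 5.} Let $K\ge4$ and $0<\varepsilon<1/6$. There are two populations with the same law of $(S,G,Y)$ in which $\beta_2-\beta_3$ has opposite signs. In both, $S$, $G$ and $Y$ are independent given $R$, (ID-G) holds, and $C$ is invertible. In both, each race's own label is strictly its most likely one and has probability at least $1/2-\varepsilon$.

\paragraph{Proof.} Take $K=4$, since further races can be added with perfect classification. Identify each surname with its label, and put $a=1/2+\varepsilon$ and $b=1/2-\varepsilon$. For rates $s\ne t$, the first population has $\beta=(s,s,t,t)$ and
\[
C_1=(a,0,b,0),\quad C_2=(0,a,b,0),\quad C_3=(0,b,a,0),\quad C_4=(0,b,0,a).
\]
These vectors are independent because $a\ne b$. Give the population four areas with linearly independent share vectors $p$, each satisfying $p_1>p_2$ and $p_4>p_3$. The second population has $\beta'=(s,t,s,t)$ and
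\[
C'=\Bigl(C_1,\ \tfrac{C_3+C_4}2,\ \tfrac{C_1+C_2}2,\ C_4\Bigr),\qquad
p'=(p_1-p_2,\ 2p_3,\ 2p_2,\ p_4-p_3).
\]
Both transformations are invertible, and the labeling condition holds because $a>b>a/2$. In each area,
\[
p_1'C_1'+p_3'C_3'=p_1C_1+p_2C_2,\qquad p_2'C_2'+p_4'C_4'=p_3C_3+p_4C_4 .
\]
The applicants approved at rate $s$ therefore have the same surname frequencies in both populations, as do those approved at rate $t$. The observed laws coincide. \hfill$\square$

\subsection*{The \emph{(ID-G) violation} scenario}

Take one area, two equally common races, accuracy $(1+\gamma)/2$ for each, and rates $1/2\pm\Delta$. The law of label and approval depends only on $\gamma\Delta$, so the disparity is not identified. An analyst who applies surname-only surrogate regression with an assumed margin $\gamma_0$ obtains the limit $2\Delta\gamma/\gamma_0$. Geographic variation is what separates the quality of the proxy from the size of the disparity.

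\subsection*{The \emph{(CI) violation} scenario}

The simulations in~\cite{fls} show that an additive geographic effect on approval biases surrogate regression even under exact calibration. Suppose now that every area has such an effect:
\begin{equation}\label{eq:add}
\Prob(Y=1\mid R=r,S,G=g)=\tau_r+a_g\in[0,1],\qquad \E[F(S)\mid R,G]=C_R .
\end{equation}
Call a set of areas \emph{connected} if its share vectors span $\Real^K$ and cannot be divided into two nonempty families whose spans meet only at zero. It suffices to have $K+1$ areas of which any $K$ have independent share vectors. For two races this means three different compositions, as in Lewbel's result~\cite{lewbel}. The next claim allows any number of races and arbitrary ties.

For estimation, form $B$ disjoint groups of four applicants, each within one area. Let $x_b=Cp_g$ for group $b$ in area $g$. For square matrices $E$ and $X$, put $\mathcal D_E(X)=EX-XE^\top$, and define
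\[
\omega=\min_{\tr E=0,\ \|E\|=1}\ \frac1B\sum_{b=1}^B\|\mathcal D_E(x_bx_b^\top)\|^2 .
\]

\paragraph{Claim 6.} Assume (DOM) and \eqref{eq:add}.
\begin{enumerate}[label=(\roman*)]
\item If the areas of the population are connected, every rate $\tau_r+a_g$ is identified. If also $\tau_r\ne\tau_j$ for all $j\ne r$, then $\beta_r$ is identified.
\item If the areas supplying the groups are connected, then $\omega>0$. Under (REG), there is an estimator of all within-area disparities $\tau_r-\tau_s$ with error $O_P(B^{-1/2})$. This holds uniformly over populations and area labels for which $\gamma$ and $\omega$ are bounded away from zero.
\end{enumerate}
The estimator and proof are in Appendix~\ref{app:add}.

\section*{Conclusion}

Under the independence assumptions already used to justify regression on BISG probabilities, calibration can be dispensed with. A surname classifier that is right more often than not for each race, together with full-rank geographic variation, identifies the approval rates. They can be estimated at the minimax rate, with valid confidence sets, whether or not they are close to one another.

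The result has limits. It needs surname scores to be unrelated to area given race, and a race that surnames cannot distinguish violates (DOM). The estimator is not claimed to be unbiased, and when calibration does hold, surrogate regression may be more precise. We leave open (i) the exact dependence on small $\gamma$ for two races, (ii) optimality for very unequal area sizes and under direct geographic effects, and (iii) less conservative critical values and performance on lending data.

\begin{thebibliography}{99}
\bibitem{ahk} A. Anandkumar, D. Hsu and S. Kakade. A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.
\bibitem{anderson} T. W. Anderson. On estimation of parameters in latent structure analysis. \emph{Psychometrika} 19, 1954.
\bibitem{jive} J. Angrist, G. Imbens and A. Krueger. Jackknife instrumental variables estimation. \emph{J. Applied Econometrics} 14, 1999.
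\bibitem{bauer} F. L. Bauer and C. T. Fike. Norms and exclusion theorems. \emph{Numerische Mathematik} 2, 1960.
\bibitem{bjr} S. Bonhomme, K. Jochmans and J.-M. Robin. Estimating multivariate latent-structure models. \emph{Annals of Statistics} 44, 2016.
\bibitem{chao} J. Chao, N. Swanson, J. Hausman, W. Newey and T. Woutersen. Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. \emph{Econometric Theory} 28, 2012.
\bibitem{lbisg} K. Chasalow, N. Dasanaike and K. Imai. $\ell$BISG: Probabilistic race and ethnicity prediction using group-specific name lists. arXiv:2610.06273, 2026.
\bibitem{chen} J. Chen, N. Kallus, X. Mao, G. Svacha and M. Udell. Fairness under unawareness: Assessing disparity when protected class is unobserved. \emph{FAT*}, 2019.
\bibitem{ditraglia} F. DiTraglia and C. Garc\'ia-Jimeno. Identifying the effect of a mis-classified, binary, endogenous regressor. \emph{J. Econometrics} 209, 2019.
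\bibitem{elliott} M. Elliott et al. Using the Census Bureau's surname list to improve estimates of race/ethnicity and associated disparities. \emph{Health Services and Outcomes Research Methodology} 9, 2009.
\bibitem{fls} S. Fisher, D. Lesnik and T. Sch\"afer. Principled frequentist estimation of racial disparity in credit approval under unobserved race. arXiv:2511.14951, 2025.
\bibitem{hu} Y. Hu. Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. \emph{J. Econometrics} 144, 2008.
\bibitem{kallus} N. Kallus, X. Mao and A. Zhou. Assessing algorithmic fairness with unobserved protected class using data combination. \emph{Management Science} 68, 2022.
\bibitem{kruskal} J. B. Kruskal. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18, 1977.
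\bibitem{kurbucz1} M. T. Kurbucz. Identification of latent group effects under conditional calibration. arXiv:2604.08798, 2026.
\bibitem{kurbucz2} M. T. Kurbucz. Coarsening latent-class probabilities: Directional distortion and coverage loss. arXiv:2608.11784, 2026.
\bibitem{kwegyir} K. Kwegyir-Aggrey, N. Durvasula, J. Wang and S. Venkatasubramanian. Observing context improves disparity estimation when race is unobserved. arXiv:2409.01984, 2024.
\bibitem{lewbel} A. Lewbel. Estimation of average treatment effects with misclassification. \emph{Econometrica} 75, 2007.
\bibitem{mahajan} A. Mahajan. Identification and estimation of regression models with misclassification. \emph{Econometrica} 74, 2006.
\bibitem{mccartan} C. McCartan, R. Fisher, J. Goldin, D. Ho and K. Imai. Estimating racial disparities when race is not observed. arXiv:2303.02580, 2024 version.
\bibitem{mikusheva} A. Mikusheva and L. Sun. Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2022.
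\bibitem{varah} J. M. Varah. A lower bound for the smallest singular value of a matrix. \emph{Linear Algebra Appl.} 11, 1975.
\bibitem{zhu} Z. Zhu, Y. Yao, J. Sun, H. Li and Y. Liu. Weak proxies are sufficient and preferable for fairness with missing sensitive attributes. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Proof of the Finite-Sample Bounds (Claim 2)}\label{app:upper}

Write $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$, and read $\Sigma^{-1/2}$ as a pseudoinverse if $\Sigma$ is singular. Let $V_i=(Y_iF_i,(1-Y_i)F_i)\in\Real^{2K}$, so that $\|V_i\|=\|F_i\|\le1$. A superscript $\circ$ denotes subtraction of the mean given the area.

\medskip\noindent
\emph{Step 1 (four noise terms).} Define
\begin{align*}
N_1&=\Bigl\|\sum_i\Sigma^{-1/2}p_{G_i}V_i^{\circ\top}\Bigr\|,&
N_2&=\Bigl\|\sum_i\Sigma^{-1/2}p_{G_i}F_i^{\circ\top}\Bigr\|,\\
N_3&=\frac1{\sqrt J}\Bigl\|\sum_g\frac1{m_g-1}\sum_{i\ne j\text{ in }g}F_j^\circ V_i^{\circ\top}\Bigr\|,&
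N_4&=\Bigl(\frac1J\sum_gm_g\|\bar F_g-Cp_g\|^2\Bigr)^{1/2}.
\end{align*}
We have $\sum_i\|\Sigma^{-1/2}p_{G_i}\|^2\le K$, so independence gives $\E N_1^2\le K$ and $\E N_2^2\le K$.

Each product in $N_3$ has second moment at most one. The product indexed by $(i,j)$ is orthogonal to all others except possibly $(j,i)$. Area $g$ thus contributes at most $2m_g/(m_g-1)\le4$, and $\E N_3^2\le4$.

Next, $\E N_4^2\le1$. Since $\E\|F_i^\circ\|^2\le1$ and $\|F_i^\circ\|\le2$, expanding the fourth power gives
\[
\E\Bigl\|\sum_{i\text{ in }g}F_i^\circ\Bigr\|^4\le4m_g+3m_g(m_g-1)\le4m_g^2 .
\]
By Jensen's inequality, $\E N_4^4\le4$. Put $N=\sqrt{K(N_1^2+N_3^2)}$, so that $\E N^2\le(K+2)^2$. The Cauchy--Schwarz and Minkowski inequalities give
\begin{equation}\label{eq:moments}
\E[N(1+N_4)]\le2(K+2),\qquad \E[N(1+N_4)^2]\le6(K+2).
\end{equation}

\medskip\noindent
\emph{Step 2 (the weight matrix).} For $b\in\Real^K$, let $x=C^\top b$ and
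\[
|b|_W^2=b^\top Wb,\qquad |b|_0^2=\|x\|_\Sigma^2+J\|b\|^2 .
\]
The number $|b|_W$ is the length of the vector $\bigl((\sqrt{m_g}\,b^\top\bar F_g)_g,\sqrt J\,b\bigr)$. The number $|b|_0$ is the length of the same vector with $Cp_g$ in place of $\bar F_g$. Hence
\begin{equation}\label{eq:norms}
\bigl||b|_W-|b|_0\bigr|\le N_4\sqrt J\|b\|\le N_4\min\{|b|_W,|b|_0\}.
\end{equation}

\medskip\noindent
\emph{Step 3 (a uniform expansion).} Let $\|\theta\|_\infty\le1$ and $t\in[0,1]$, and put $\xi_i=\theta^\top F_i(Y_i-t)$. This is the inner product of $V_i$ with $((1-t)\theta,-t\theta)$, a vector of length at most $\sqrt K$. In area $g$, the mean of $\xi_i$ is $p_g^\top v$, with $v$ as in \eqref{eq:v}, and the mean of $b^\top F_i$ is $p_g^\top x$. Therefore
\begin{equation}\label{eq:hoeffding}
\begin{split}
b^\top M(t)\theta={}&x^\top\Sigma v+\sum_i(p_{G_i}^\top x)\,\xi_i^\circ+\sum_i(p_{G_i}^\top v)\,b^\top F_i^\circ\\
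&+\sum_g\frac1{m_g-1}\sum_{i\ne j\text{ in }g}(b^\top F_j^\circ)\,\xi_i^\circ .
\end{split}
\end{equation}
The three sums are bounded in absolute value by $\sqrt KN_1\|x\|_\Sigma$, $N_2\|b\|\|v\|_\Sigma$ and $\sqrt{KJ}N_3\|b\|$, respectively. So, simultaneously for all $b$, $\theta$ and $t$,
\begin{equation}\label{eq:uniform}
|b^\top M(t)\theta-x^\top\Sigma v|\le N|b|_0+N_2\|b\|\,\|v\|_\Sigma .
\end{equation}

\medskip\noindent
\emph{Step 4 (coverage).} We have $Q(\theta,t)=\max_{b\ne0}|b^\top M(t)\theta|/|b|_W$. The construction of $\theta^*$ in Claim~1 did not use (ID-G), and $v(\theta^*,\beta_r)=0$. Thus \eqref{eq:norms} and \eqref{eq:uniform} give, for every $r$,
\begin{equation}\label{eq:truth}
Q(\theta^*,\beta_r)\le N(1+N_4).
\end{equation}
Simultaneous coverage follows from \eqref{eq:moments} and Markov's inequality.

\medskip\noindent
\emph{Step 5 (a small criterion implies a small error).} Assume $\Lambda>0$, as otherwise nothing remains to be proved. We show that if $(\theta,t)\in\Theta_r\times[0,1]$ and $Q(\theta,t)\le q$, then
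\begin{equation}\label{eq:master}
|t-\beta_r|\le2\sqrt K\,\rho\,\bigl[q(1+N_4)+N+N_2\bigr].
\end{equation}
Put $\kappa=\sqrt K/(\gamma\sqrt\Lambda)\le\sqrt K\rho$. If $\kappa N_2>1/2$, the right side of \eqref{eq:master} exceeds one and the inequality holds.

Otherwise take $b=C^{-\top}v$, so that $x=v$. By \eqref{eq:varah},
\[
\|b\|\le\sqrt K\|v\|_\infty/\gamma\le\kappa\|v\|_\Sigma,\qquad |b|_0\le(1+\kappa\sqrt J)\|v\|_\Sigma .
\]
By \eqref{eq:norms}, $|b^\top M(t)\theta|\le q(1+N_4)|b|_0$. Substituting into \eqref{eq:uniform} yields
\[
\|v\|_\Sigma^2\le\bigl[q(1+N_4)+N\bigr](1+\kappa\sqrt J)\|v\|_\Sigma+\tfrac12\|v\|_\Sigma^2 .
\]
Hence $\|v\|_\Sigma\le2[q(1+N_4)+N](1+\kappa\sqrt J)$. By \eqref{eq:key}, $|t-\beta_r|\le\|v\|_\Sigma/(\gamma\sqrt\Lambda)$. Since $(1+\kappa\sqrt J)/(\gamma\sqrt\Lambda)\le\sqrt K\rho$, this proves \eqref{eq:master}.

\medskip\noindent
\emph{Step 6 (expectations).} For the estimator, \eqref{eq:truth} allows $q=N(1+N_4)$. The bracket in \eqref{eq:master} then has mean at most $7(K+2)+\sqrt K\le15K$. For the confidence sets, take $q=2(K+2)/\alpha$. The mean is then at most $2q+K+2+\sqrt K\le11K/\alpha$. Neither bracket depends on $r$, so both bounds follow. \hfill$\square$

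\section{Proof of the Minimax Rate (Claim 3)}\label{app:lower}

The upper bound follows from Claim~2 and $|\hat\beta_1-\beta_1|\le1$. For the lower bound we use Le Cam's method with two mixtures of populations. Use one surname per label and equally likely areas. Put
\[
\eta=\sqrt{\Lambda_0/n}\le\frac1{256K},\qquad \delta=128K\eta\gamma\le\frac12,
\]
and let $0<\Delta\le1/9$ be chosen later.

\medskip\noindent
\emph{Step 1 (race shares).} Index the coordinates of $\Real^{K-1}$ by $2,\dots,K$. Define probability vectors
\[
w^{(k)}=\tfrac12e_k+\tfrac1{2(K-1)}\mathbf 1,\qquad k=2,\dots,K .
\]
Their entries are at least $1/(2K)$, and $\sum_kw^{(k)}w^{(k)\top}\succeq I/4$. Form $\lfloor J/2\rfloor$ pairs of areas and assign these vectors to the pairs cyclically. Each is used at least $J/(6K)$ times. The two areas in a pair receive opposite signs $\sigma=\pm1$, by a fair coin tossed independently for each pair. A leftover area receives $w^{(2)}$ and $\sigma=0$. An area with vector $w$ and sign $\sigma$ has shares
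\begin{equation}\label{eq:shares}
p=(w_2/2+\sigma\eta,\ w_2/2-\sigma\eta,\ w_3,\dots,w_K).
\end{equation}
Write $p=Uw+\sigma\eta d$, where $d=e_1-e_2$. The matrix $U$ has range $d^\perp$ and singular values at least $1/\sqrt2$. A pair contributes $2m(Uww^\top U^\top+\eta^2dd^\top)$ to $\Sigma$. So for every outcome of the coins,
\[
\Lambda\ge n\min\{1/(24K),\ 4\eta^2/3\}\ge\Lambda_0 .
\]
For $K\ge3$, the same bound holds if the roles of races 2 and 3 in \eqref{eq:shares} are exchanged.

\medskip\noindent
\emph{Step 2 (two hypotheses for $\gamma\le1/7$ and $K\ge3$).} Races $4,\dots,K$ are classified perfectly and have rate $1/2$. On the first three labels, put
\[
u=(2,-1,-1),\qquad
\mu=\bigl(\tfrac{1-3\gamma}2,\tfrac{1+\gamma}2,\gamma\bigr),\qquad
\mu'=\bigl(\tfrac{1-3\gamma}2,\gamma,\tfrac{1+\gamma}2\bigr).
\]
With $t=1/2+\Delta$ and $t'=1/2-\Delta$, define
\[
\begin{array}{lll}
H:&(C_1,C_2,C_3)=(\mu+\gamma u,\ \mu-\gamma u,\ \mu'),&(\beta_1,\beta_2,\beta_3)=(t,t,t'),\\[2pt]
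H':&(C_1,C_2,C_3)=(\mu'+\gamma u,\ \mu,\ \mu'-\gamma u),&(\beta_1,\beta_2,\beta_3)=(t',t,t').
\end{array}
\]
Under $H$, use the shares \eqref{eq:shares}. Under $H'$, use $(w_3/2+\sigma\eta,\ w_2,\ w_3/2-\sigma\eta,\ w_4,\dots,w_K)$. Every $C_r$ is a probability vector with $C_{rr}\ge(1+\gamma)/2$, so all these populations lie in $\mathcal P$.

Let $\nu_t$ be the Bernoulli law with mean $t$. On the first three labels, the law of label and approval in an area is
\[
q_w+2\sigma\eta\gamma\,u\otimes\nu_t\quad\text{under } H,
\qquad
q_w+2\sigma\eta\gamma\,u\otimes\nu_{t'}\quad\text{under } H',
\]
where $q_w=w_2\,\mu\otimes\nu_t+w_3\,\mu'\otimes\nu_{t'}$. Each of these six entries of $q_w$ is at least $1/(16K)$.

\medskip\noindent
\emph{Step 3 (two hypotheses for $1/7\le\gamma\le9/10$ and $K\ge2$).} Use \eqref{eq:shares} under both hypotheses. Races $3,\dots,K$ are classified perfectly and have rate $1/2$. Races 1 and 2 receive their own label with probability $(1+k)/2$, and each other's otherwise. Their rates are $(1+s)/2$ and $(1-s)/2$. Take
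\[
H:\ (k,s)=\bigl(\gamma,\tfrac12\bigr),\qquad H':\ (k,s)=\Bigl(\gamma(1+\Delta),\tfrac1{2(1+\Delta)}\Bigr).
\]
In both cases $\gamma\le k\le1$ and $ks=\gamma/2$. Code the first two labels by $x=\pm1$ and approval by $y=\pm1$. Their joint probabilities are
\[
q_w(x,y)+\tfrac12\sigma\eta(kx+sy),\qquad q_w(x,y)=\tfrac14w_2(1+\gamma xy/2)\ge\frac1{16K}.
\]

\medskip\noindent
\emph{Step 4 (divergence for one pair).} In either construction, extend $q_w$ to the remaining labels by their common probabilities. The laws in an area then take the form $q_w(1+\sigma f)$ under $H$ and $q_w(1+\sigma f')$ under $H'$. The functions $f$ and $f'$ have mean zero under $q_w$, and
\[
|f|\le\delta,\qquad |f'|\le\delta,\qquad |f-f'|\le\delta\Delta .
\]
In Step~3 these bounds use $\gamma\ge1/7$. The values of $\beta_1$ under the two hypotheses differ by at least $\Delta/5$, and so do the values of $\beta_1-\beta_2$.

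A pair contains $2m$ applicants. Put $\zeta=2m\delta^2$, and let $\mathrm{KL}$ be the Kullback--Leibler divergence between its two laws, each averaged over the coin. By convexity and the bound $\mathrm{KL}\le\chi^2$ for each applicant,
\[
\mathrm{KL}\le 2m\,\frac{\delta^2\Delta^2}{1-\delta}\le2\zeta\Delta^2 .
\]

Now suppose $\zeta\le1$. Let $\epsilon_i=1$ in the first area of the pair and $\epsilon_i=-1$ in the second, and let $f_i$ be the value of $f$ at applicant $i$. Relative to $q_w^{\otimes2m}$, the density under $H$ is
\[
L=\tfrac12\prod_i(1+\epsilon_if_i)+\tfrac12\prod_i(1-\epsilon_if_i)=\sum_{|\mathcal I|\text{ even}}\ \prod_{i\in\mathcal I}\epsilon_if_i .
\]
The density $L'$ under $H'$ has the same form with $f'$. Products over different sets $\mathcal I$ are orthogonal. For $|\mathcal I|=j$, the products formed from $f$ and $f'$ differ by at most $j\delta^j\Delta$. Hence
\[
\E_{q_w}(L-L')^2\le\Delta^2\sum_{j\ge2}\frac{j^2\zeta^j}{j!}\le5\zeta^2\Delta^2 .
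\]
The arithmetic--geometric mean inequality gives $L'\ge(1-\delta^2)^m\ge1-\zeta/2\ge1/2$. Thus $\mathrm{KL}\le\chi^2\le10\zeta^2\Delta^2$. Combining the two cases, $\mathrm{KL}\le10\Delta^2\min\{\zeta,\zeta^2\}$ for all $\zeta$.

\medskip\noindent
\emph{Step 5 (conclusion).} The pairs are independent, and a leftover area has the same law under both hypotheses. Since $\zeta=2(128K)^2\gamma^2\Lambda_0/J$, the total divergence is at most a constant depending only on $K$ times
\[
\Delta^2\min\{\gamma^2\Lambda_0,\ \gamma^4\Lambda_0^2/J\}\le4\Delta^2/\rho_0^2 .
\]
Choose $\Delta=c\min\{1,\rho_0\}$, with $c=c(K)\le1/9$ small enough that the total divergence is at most $1/8$. By Pinsker's inequality, the two mixtures are within $1/4$ in total variation.

Each target is constant within a hypothesis. The two average risks of any estimator therefore sum to at least $(3/4)(\Delta/5)$. Under $H$, a confidence set with coverage $3/4$ contains the first target value with probability at least $3/4$ and the second with probability at least $1/2$. It contains both with probability at least $1/4$, so its expected diameter is at least $\Delta/20$. \hfill$\square$

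\section{Proof of Asymptotic Normality (Claim 4)}\label{app:normal}

\emph{Step 1 (limits).} The expected number of occupied areas is at most the sum of $\min\{1,n\Prob(G=g)\}$ over all $g$, which is $o(n)$ by dominated convergence. So $J$ and the number of omitted applicants are $o_P(n)$, and $\Sigma/n\to\Sigma_G$ in probability. By \eqref{eq:norms} and \eqref{eq:uniform}, uniformly in $t\in[0,1]$,
\[
W/n\xrightarrow{p}C\Sigma_GC^\top,\qquad M(t)/n\xrightarrow{p}C\Sigma_G(D-tI)C^\top .
\]
The limit of $Q/\sqrt n$ vanishes exactly where $v(\theta,t)=0$. On $\Theta_r\times[0,1]$ this forces $t=\beta_r$. As $\beta_r$ is untied, it also forces $\theta^\top C_j=0$ for $j\ne r$, so $\theta=\theta^*$. By compactness, $(\hat\theta,\hat\beta_r)\to(\theta^*,\beta_r)$ in probability. This limit lies in the relative interior of the parameter set.

\medskip\noindent
\emph{Step 2 (Jacobian).} The derivative of the limiting moment vector at that point is
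\[
(\dot\theta,\dot t)\mapsto C\Sigma_G\bigl[(D-\beta_rI)C^\top\dot\theta-c^*\dot t\,e_r\bigr],\qquad\dot\theta_r=0 .
\]
If the bracket vanishes, its $r$th coordinate gives $\dot t=0$. The other coordinates make $\dot\theta$ a multiple of $\theta^*$, and hence zero. The Jacobian is thus a nonsingular $K\times K$ matrix. With probability tending to one, the first-order condition therefore gives $M(\hat\beta_r)\hat\theta=0$.

\medskip\noindent
\emph{Step 3 (expansion).} Put $\xi_i^*=\theta^{*\top}F_i(Y_i-\beta_r)$, which has mean zero given the area. Apply \eqref{eq:hoeffding} with $v=0$. The pair sum is $O_P(\sqrt J)$, and restoring the omitted applicants adds a centered term with conditional variance $o_P(n)$. Hence
\[
M(\beta_r)\theta^*=\sum_{i=1}^nCp_{G_i}\xi_i^*+o_P(\sqrt n).
\]
Expanding $M(\hat\beta_r)\hat\theta=0$ and using Step~2 shows that the estimation error is $O_P(n^{-1/2})$. Multiply the expansion by $e_r^\top\Sigma_G^{-1}C^{-1}$. The term in $\hat\theta-\theta^*$ drops out because $e_r^\top(D-\beta_rI)=0$, leaving
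\[
c^*(\hat\beta_r-\beta_r)=\frac1n\sum_{i=1}^n(\Sigma_G^{-1}p_{G_i})_r\,\xi_i^*+o_P(n^{-1/2}).
\]
Finally, $\theta^*/c^*=C^{-\top}e_r$. The central limit theorem for bounded i.i.d.\ variables completes the proof. \hfill$\square$

\section{Proof for Direct Geographic Effects (Claim 6)}\label{app:add}

Put $T=C\diag(\tau)C^{-1}$.

\medskip\noindent
\emph{Step 1 (assigning eigenvalues to races).} For any matrix $\tilde T$, let $(\tilde\theta,t_r(\tilde T))$ minimize $\|(\tilde T-tI)^\top\theta\|_\infty$ over $\Theta_r\times\Real$. A minimizer exists because $\theta_r=1$ makes the criterion grow without bound in $|t|$. Let $\varepsilon$ be the largest absolute column sum of $\tilde T-T$.

Since $\theta^{*\top}(T-\tau_rI)=0$, the minimum is at most $\varepsilon$. Therefore $\|(T-t_r(\tilde T)I)^\top\tilde\theta\|_\infty\le2\varepsilon$. Take the inner product with $C_r$, and use $TC_r=\tau_rC_r$, $\|C_r\|_1\le1$ and \eqref{eq:varah}. This gives
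\begin{equation}\label{eq:label}
|t_r(\tilde T)-\tau_r|\le2\varepsilon/\gamma .
\end{equation}
In particular, $T$ determines every $\tau_r$.

\medskip\noindent
\emph{Step 2 (identification).} The observable vectors $x_g=\E[F(S)\mid G=g]$ and $y_g=\E[YF(S)\mid G=g]$ satisfy
\[
x_g=Cp_g\ne0,\qquad y_g=(T+a_gI)x_g .
\]
Suppose that another admissible $(C',\tau',a')$ gives the same law. Then $(T-T')x_g=(a_g'-a_g)x_g$, so every $x_g$ is an eigenvector of $T-T'$. Eigenspaces for distinct eigenvalues are independent, so connectedness forces a common eigenvalue $c$. The $x_g$ span $\Real^K$, so $T'=T-cI$ and $a_g'=a_g+c$. By Step~1, $\tau_r'=\tau_r-c$. Hence $\tau_r+a_g$ is identified.

If $\tau_r$ is a simple eigenvalue, its left eigenvector $\theta^*\in\Theta_r$ is also identified. Because $\theta^{*\top}x_g=c^*(p_g)_r$, this determines
\[
\Prob(G=g\mid R=r)=\Prob(G=g)\,\theta^{*\top}x_g\big/\E[\theta^{*\top}F(S)].
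\]
Averaging $\tau_r+a_g$ with these weights gives $\beta_r$. This proves (i).

\medskip\noindent
\emph{Step 3 (positivity of $\omega$).} For $x\ne0$, we have $\mathcal D_E(xx^\top)=0$ exactly when $x$ is an eigenvector of $E$. If this holds for all the $x_b$ and their areas are connected, then $E$ is a multiple of $I$, as in Step~2. If also $\tr E=0$, then $E=0$. By compactness, $\omega>0$.

\medskip\noindent
\emph{Step 4 (estimation).} Number the members of group $b$ from 1 to 4. Put $X_b=F_{b1}F_{b2}^\top$, $Z_b=F_{b3}F_{b4}^\top$ and
\[
\Psi(E)=\frac1B\sum_b\bigl[(Y_{b1}-Y_{b2})X_b-\mathcal D_E(X_b)\bigr]\otimes Z_b .
\]
Let $\hat T$ minimize $\|\Psi(E)\|$ subject to $\tr E=0$. Estimate $\tau_r-\tau_s$ by $t_r(\hat T)-t_s(\hat T)$.

Let $T_0=T-(\tr T/K)I$. Since $|\tau_r-\tau_s|\le1$, \eqref{eq:varah} bounds $\|T_0\|$ in terms of $K$ and $\gamma$. For a group in area $g$, the area effect cancels:
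\[
\E[(Y_{b1}-Y_{b2})X_b]=y_gx_g^\top-x_gy_g^\top=\mathcal D_{T_0}(x_gx_g^\top)=\E\,\mathcal D_{T_0}(X_b).
\]
The matrix $Z_b$ is independent of the first two members. So $\Psi(T_0)$ is an average of bounded, independent, centered terms, and is $O_P(B^{-1/2})$. Write $\Psi(E)=\Psi(T_0)-\hat{\mathcal L}(E-T_0)$. For the same reason, the linear map $\hat{\mathcal L}$ is within $O_P(B^{-1/2})$ of its mean
\[
\mathcal L(E)=\frac1B\sum_b\mathcal D_E(x_bx_b^\top)\otimes x_bx_b^\top .
\]

Regard $\mathcal L(E)$ and $\mathcal D_E$ as operators on matrices. Their Hilbert--Schmidt inner product is $B^{-1}\sum_b\|\mathcal D_E(x_bx_b^\top)\|^2$, which is at least $\omega\|E\|^2$ when $\tr E=0$. The Hilbert--Schmidt norm of $\mathcal D_E$ is at most $2\sqrt K\|E\|$. Hence $\|\mathcal L(E)\|\ge\omega\|E\|/(2\sqrt K)$ for such $E$. With probability tending to one, $\hat{\mathcal L}$ satisfies half this bound.

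By minimality, $\|\hat{\mathcal L}(\hat T-T_0)\|\le2\|\Psi(T_0)\|$, so $\|\hat T-T_0\|=O_P(B^{-1/2})$. Now apply \eqref{eq:label} with $T_0$ in place of $T$. Its eigenvalues are the $\tau_r$ shifted by a common constant, which cancels in differences. All constants depend only on $K$ and on the lower bounds for $\gamma$ and $\omega$. This proves (ii). \hfill$\square$

\end{document}
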